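\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{Exact complexity of generalized linear multiplicative programs with a given number of positive exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The generalized linear multiplicative program (GLMP) minimizes a product of powers of positive affine functions over a polytope. We determine its exact complexity. For every $k\geq0$, comparing the optimal value of a GLMP with at most $k$ positive exponents to a rational number is complete for the class of problems that can be verified in polynomial time, in exact real arithmetic, after guessing $k$ real numbers. The unrestricted problem is complete for the existential theory of the reals, and the convex case is complete for $\mathrm{P}^{\mathrm{PosSLP}}$. The lower bounds hold even when every negative exponent is $-1$. They rest on an inequality related to Heron's formula, through which factors with negative exponents perform arithmetic without changing the optimal value. We also show that optimal solution sets can have the shape of any compact basic semialgebraic set defined over the rationals, and that the integer problem is NP-hard in two variables.
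\keywords{Global optimization \and Linear multiplicative program \and Computational complexity \and Existential theory of the reals}
\subclass{90C26 \and 90C60 \and 68Q17}
\end{abstract}

\section{Introduction}

We study the generalized linear multiplicative program
$$
({\rm GLMP})\left\{
\begin{aligned}
&\min~h(x)=\prod_{j=1}^{p}(c_j^{\top}x+d_j)^{\alpha_j}\\
&~{\rm s.t.}~~x\in\X:=\{x\in\R^n: Ax\leq b\}.
\end{aligned}\right.
$$
Here $\X$ is a full-dimensional polytope, each factor $y_j(x):=c_j^{\top}x+d_j$ is positive on $\X$, the exponents are nonzero, and all data are rational. The number of positive exponents is denoted by $\bar p$.

Two cases are classical. When $\bar p=0$, the function $\ln h$ is convex; this case contains analytic centers and Nash bargaining over a polytope. When $\bar p=p$, the minimum is attained at a vertex, and Matsui \cite{Mat} proved NP-hardness already for a product of two factors. With exponents of both signs, neither convexity nor a vertex solution is available. To our knowledge, NP-hardness has been the only known lower bound in this case, and membership in NP has not been settled.

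Most of the literature concerns algorithms. It includes parametric methods \cite{KK}, branch-and-bound methods \cite{Jiao,RS}, and approximation schemes for a fixed number of factors \cite{GR,KW,MS}. Zhang \cite{Zhang} kept all factors with negative exponents inside a convex subproblem and obtained an algorithm, OSSBBA, that branches in $\R^{\bar p}$ only. The experiments in \cite{Zhang} suggest that its effort is governed by $\bar p$ and not by $p$. This raises the question of whether $\bar p$ measures the difficulty of the problem itself, and what exactly it measures.

In this paper, we answer this question for exact solution. Let GLMP$[k]$ be the problem of deciding whether $\min_{\X}h\leq\theta$, given a rational $\theta>0$ and an instance with $\bar p\leq k$. Let $\ER[k]$ be the class of problems whose yes-instances can be verified with polynomially many exact arithmetic operations and comparisons after $k$ real numbers have been guessed. Our main result, Theorem \ref{main}, is that
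$$
\mbox{GLMP$[k]$ is $\ER[k]$-complete for every $k\geq0$.}
$$
Thus each positive exponent is worth exactly one real guess. The main consequences are as follows.

a): With no bound on $\bar p$, GLMP is complete for $\ER$, the class of the existential theory of the reals \cite{SS}. It is as hard as solving arbitrary systems of polynomial inequalities, and it is not in NP unless $\mathrm{NP}=\ER$. The class $\ER$ lies between NP and PSPACE; a recent preprint places it in the counting hierarchy \cite{Mei}.

b): The outer dimension $\bar p$ of \cite{Zhang} is intrinsic. Any system of inequalities in $k$ unknowns, with polynomials given by arithmetic circuits and hence possibly of exponential degree, reduces to a GLMP with $k$ positive exponents. A polynomial-time reduction from GLMP$[k+1]$ to GLMP$[k]$ exists if and only if $\ER[k+1]=\ER[k]$.

c): The convex case is complete for $\mathrm{P}^{\mathrm{PosSLP}}$, where PosSLP asks whether an integer given by an arithmetic circuit is positive \cite{ABKM}. An exact polynomial-time algorithm for it would therefore also solve the sum-of-square-roots problem.

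d): The negative exponents are essential for these results. If their number is bounded and all exponents are integers written in unary, then GLMP is in NP for arbitrary $\bar p$.

Some ingredients are known. The identity behind our construction describes the pencil of conics through four points, and such pencils are known to give products of linear forms with non-isolated critical points \cite{CDFV,FY}. Arithmetic on doubly exponentially small numbers was used by Tarasov and Vyalyi \cite{TV} and by Etessami and Yannakakis \cite{EY}. Miltzow and Schmiermann \cite{MiS} extract multiplication from the second-order term of a curved constraint, as we do. The new step is a way of connecting the gadgets so that the positive exponents of each are cancelled by the negative exponents of earlier ones. This makes $\bar p$ independent of the length of the computation.

The paper is organized as follows. Sect. \ref{S2} reformulates GLMP and the class $\ER[k]$. Sect. \ref{S3} constructs the gates and shows how they compute. Sect. \ref{S4} proves the lower and upper bounds. Sect. \ref{S5} gives examples, and Sect. \ref{S6} concludes.

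\section{Problem reformulation}\label{S2}

\subsection{The outer-space form of GLMP}

Let $L$ be the binary length of an instance. The assumptions on $\X$ and on the factors can be checked by linear programming, and they imply $2^{-\poly(L)}\leq y_j\leq2^{\poly(L)}$ on $\X$. Put $J^+=\{j:\alpha_j>0\}=\{1,\dots,\bar p\}$ and $J^-=\{j:\alpha_j<0\}$. Let $\nu=\ln h$ and $\nu^*=\min_{\X}\nu$. Following \cite{Zhang}, define for $t\in(0,\infty)^{\bar p}$
$$
\phi(x,t)=\sum_{j\in J^-}\alpha_j\ln y_j(x)+\sum_{j\in J^+}\alpha_j\bigl(t_jy_j(x)-\ln t_j-1\bigr),\qquad
\psi(t)=\min_{x\in\X}\phi(x,t).
$$
The function $\phi$ is convex in $x$. Since $\ln u\leq u-1$, we have $\phi(x,t)\geq\nu(x)$, with equality when $t_j=1/y_j(x)$ for all $j\in J^+$.

\begin{lemma}\label{face}
There are a vector $t$ with $0<t_j\leq2^{\poly(L)}$ and a global minimizer $x^*$ of {\rm GLMP} such that $x^*$ minimizes $\phi(\cdot,t)$ on $\X$ and
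\begin{equation}\label{inj}
\{u: A_Iu=0,\ c_j^{\top}u=0\ \mbox{for all } j\in J^-\}=\{0\},
\end{equation}
where $I$ is the set of constraints active at $x^*$.
\end{lemma}
\begin{proof}
Take any global minimizer $\hat x$ and set $t_j=1/y_j(\hat x)$. Then $\psi(t)=\nu^*$, so every minimizer of $\phi(\cdot,t)$ also minimizes $\nu$. Let $x^*$ be an extreme point of the compact convex set of these minimizers. If $u$ belongs to the left side of (\ref{inj}), then $x^*+\lambda u\in\X$ for small $|\lambda|$, and $\phi(x^*+\lambda u,t)$ is affine in $\lambda$. It has a minimum at $\lambda=0$, so it is constant. Extremality gives $u=0$.\qed
\end{proof}

\subsection{Problems with $k$ real guesses}

A \emph{circuit} is a list of nodes. The first $k$ are real inputs. Every other node is the constant $1$, or the sum, difference or product of two earlier nodes, or a \emph{test}. A test returns $1$ if a specified earlier node is positive, and $0$ otherwise. A circuit ending in a test is \emph{satisfiable} if that test returns $1$ for some input.

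Formally, $\ER[k]$ consists of the decision problems that reduce to satisfiability of circuits with $k$ inputs. All reductions are polynomial-time many-one reductions on a Turing machine. A polynomial-time algorithm that uses rational constants, exact operations $+,-,\times,\div$ and comparisons can be unrolled into a circuit \cite{BCSS}, so this agrees with the description in the introduction. One has $\ER[0]=\mathrm{P}^{\mathrm{PosSLP}}$ \cite{ABKM}, and allowing any number of inputs gives $\ER$ \cite{BC}. For $k\geq1$, polynomially many bits can be guessed for free: store them in the integer part of one real guess and recover them by bisection. In particular, $\mathrm{NP}^{\mathrm{PosSLP}}\subseteq\ER[1]$.

The following standard lemma turns statements about sufficiently small numbers into explicit bounds.

\begin{lemma}\label{small}
There is an absolute constant $c_0$ with the following property. Let $E\subseteq\R$ be defined by an existential formula of length $\tau$ with $v\geq1$ quantified variables and integer polynomials of degree at most two. Then the interval $(0,2^{-\tau2^{c_0v}}]$ is either contained in $E$ or disjoint from $E$.
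\end{lemma}
\begin{proof}
By quantifier elimination \cite[Theorem 14.16]{BPR}, the set $E$ is described by sign conditions on univariate integer polynomials whose coefficients have $\tau2^{O(v)}$ bits. By Cauchy's bound, no nonzero polynomial among them has a root in the stated interval.\qed
\end{proof}

A number $2^{-2^a}$ is obtained from $1/2$ by $a$ squarings. It can therefore be used in algorithms and formulas at cost $O(a)$. We now remove the tests from a circuit.

\begin{theorem}\label{normal}
From a circuit with $k$ inputs one can construct in polynomial time a circuit without tests that computes polynomials $f_1,\dots,f_R\in\mathbb{Z}[\xi_1,\dots,\xi_k]$ such that
$$
\max_{\xi\in[-1,1]^k}\ \min_{1\leq i\leq R}f_i(\xi)
$$
is positive if the given circuit is satisfiable, and negative otherwise.
\end{theorem}
\begin{proof}
Let the circuit have $s$ nodes. For $\gamma>0$ and $\eta\geq0$, a \emph{$(\gamma,\eta)$-run} assigns values in $[-1/\gamma,1/\gamma]$ to the nodes, subject to the following rules. Constant and arithmetic nodes are correct. Each test, with argument $u$ and value $v$, satisfies
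$$
(u\geq\gamma\ \mbox{and}\ |v-1|\leq\eta)\quad\mbox{or}\quad(u\leq\eta\ \mbox{and}\ |v|\leq\eta).
$$
The last test satisfies the first alternative.

A satisfiable circuit has a $(2\gamma,0)$-run for all small $\gamma$. By Lemma \ref{small}, it has one for $\gamma=2^{-2^a}$ with $a=\poly(s)$. Fix this $\gamma$. An unsatisfiable circuit has no $(\gamma,0)$-run, so by compactness it has no $(\gamma,\eta)$-run for small $\eta$. By Lemma \ref{small}, this holds for some $\eta=2^{-2^{\poly(s)}}\leq\gamma/4$. Finally, choose $\zeta=2^{-2^e}$, with $e=\poly(s)$, such that $(2/\gamma)^s\zeta<\eta$. All three numbers depend only on $s$.

We approximate the tests by the scaled Newton iteration for the sign function \cite{Hig}. Put $T_\ell(v)=2\ell v/(\ell^2+v^2)$. This function is odd. For $0<\ell<1$ it maps $[\ell^2,1]$ into $[\ell,1]$, and $0\leq1-T_1(v)\leq(1-v)^2$. Let $T$ apply $T_\ell$ successively for $\ell=2^{-2^{a+2}},2^{-2^{a+1}},\dots,1/2$, and then apply $T_1$ a further $e$ times. Then $T$ maps $[\gamma^8,1]$ into $[1-\zeta,1]$. Hence
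$$
\Sigma(u)=\tfrac12+\tfrac12\,T\bigl(\tfrac{\gamma}{2}(u-\tfrac{\gamma}{2})\bigr)
$$
is within $\zeta$ of $1$ on $[\gamma,1/\gamma]$, and within $\zeta$ of $0$ on $[-1/\gamma,\eta]$.

Replace every test by $\Sigma$ and feed in the input $\xi/\gamma$. Consider the following rational functions of $\xi$:
\begin{itemize}
\item $\gamma^{-2}-g^2$, for the value $g$ of each node;
\item $(u-\eta)(u-\gamma)$, for the argument $u$ of each test;
\item $u-\gamma$, for the argument $u$ of the last test.
\end{itemize}
If all of them are nonnegative at some $\xi$, then the node values form a $(\gamma,\eta)$-run. So the circuit is satisfiable.

Conversely, take a $(2\gamma,0)$-run and let $\xi$ be $\gamma$ times its input. By induction, the value of the $i$th node changes by at most $(2/\gamma)^i\zeta<\eta$. Indeed, an arithmetic node enlarges the error by a factor of at most $2/\gamma$. The argument of a test stays above $\gamma$ or below $\eta$, so the error of the test is at most $\zeta$. All listed functions are therefore positive at $\xi$.

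We divide only by functions that are positive everywhere. Each value can thus be stored as a pair of integer polynomials with a positive denominator. Let $f_1,\dots,f_R$ be the numerators of the listed functions.\qed
\end{proof}

\section{Arithmetic with negative exponents}\label{S3}

\subsection{Convex gates}

For $0<r<1$ and real $a_1,a_2,a_3$, put
\begin{equation}\label{forms}
o_\pm=\frac{a_1+a_2\pm a_3}{2(1\pm r)},\qquad e_\pm=\frac{a_3\pm(a_1-a_2)}{2r}.
\end{equation}
Up to constants, these are the four factors in Heron's formula for a triangle with sides $a_1,a_2,a_3$.

\begin{lemma}\label{heron}
If $o_\pm$ and $e_\pm$ are positive, then
\begin{equation}\label{ineq}
\frac{a_1a_2}{(o_+o_-)^{1-r^2}(e_+e_-)^{r^2}}\geq1,
\end{equation}
with equality if and only if
\begin{equation}\label{side}
a_3=\sqrt{(a_1-a_2)^2+4r^2a_1a_2}.
\end{equation}
Moreover, if $a_1,a_2>0$ and {\rm(\ref{side})} holds, then $o_\pm$ and $e_\pm$ are positive.
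\end{lemma}
\begin{proof}
Expansion gives $(1-r^2)o_+o_-+r^2e_+e_-=a_1a_2$. The weighted arithmetic--geometric mean inequality yields (\ref{ineq}), with equality exactly when $e_+e_-=a_1a_2$. Since $a_3=r(e_++e_-)>0$, this is (\ref{side}). The last claim follows from $|a_1-a_2|<a_3<a_1+a_2$.\qed
\end{proof}

We regard (\ref{side}) as a gate that receives $a_1,a_2$ and produces the quantities (\ref{forms}). The \emph{signal} of such a quantity is its value minus $1$. Fix $M=2^l$ with $l\geq1$. We use two types of gate.

i) The \emph{averaging gate} has $r=1/(M+1)$, $a_1=1+u$ and $a_2=1+v$. It has two output ports. The first carries $\mathsf A_+(u,v)=o_+-1$, and the second carries $\mathsf A_-(u,v)=o_--1$.

ii) The \emph{negating gate} has $r=M/(M+1)$, $a_1=1$ and $a_2=1+v$. It has only a first port, which carries $\mathsf N(v)=e_+-1$.

Below, $O_d$ denotes terms of order at least $d$ in the input signals, for fixed $M$.

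\begin{lemma}\label{taylor}
For $u,v>-1$, the output signals are analytic and do not exceed the largest input signal in absolute value. Their Taylor coefficients at zero are rational, and
\begin{equation}\label{jets}
\mathsf A_\pm(u,v)=\frac{u+v}{2}\pm\frac{1\mp r}{8r}(u-v)^2+O_3,\qquad
\mathsf N(v)=-\frac{v}{2M}+O_2.
\end{equation}
\end{lemma}
\begin{proof}
With $\bar u=(u+v)/2$, Eq. (\ref{side}) becomes
$$
a_3=\sqrt{4r^2(1+\bar u)^2+(1-r^2)(u-v)^2}=2r(1+\bar u)+\frac{1-r^2}{4r}(u-v)^2+O_3.
$$
This gives analyticity, rationality and (\ref{jets}).

Next, $\partial a_3/\partial a_1=(a_1-a_2+2r^2a_2)/a_3$ and
$$
a_3^2-(a_1-a_2+2r^2a_2)^2=4r^2(1-r^2)a_2^2>0.
$$
So this derivative lies in $(-1,1)$, and by symmetry so does $\partial a_3/\partial a_2$. Thus $\mathsf A_\pm$ increase in both arguments. As $\mathsf A_\pm(u,u)=u$, they lie between $u$ and $v$.

For the negating gate, $e_+e_-=1+v$ and $e_--e_+=v/r$. Hence $(e_+-1)(e_-+1)=-v/M$, which gives $|\mathsf N(v)|\leq|v|$.\qed
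\end{proof}

A \emph{network} is a list of gates numbered $1,\dots,N$. Each input of a gate is connected to the zero signal, to one of the sources $z_0,\dots,z_k$, or to a port of an earlier gate. \emph{Each port feeds at most one input.} The next theorem encodes a network in a product in which only the sources have positive exponents.

\begin{theorem}\label{product}
For a network with $N\leq M/2$ gates, one can construct in time $\poly(M,k)$ a function
$$
H(z,w)=\prod_{i=0}^{k}(1+z_i)^{\beta_i}\prod_{j}\bigl(1+\ell_j(z,w)\bigr)^{-1},\qquad w\in\R^N,
$$
with the following properties. The $\ell_j$ are rational linear forms and the $\beta_i$ are nonnegative integers. The number of forms and $\sum_i\beta_i$ are at most $2N^2(M+1)^2$. Wherever all $1+z_i$ and $1+\ell_j$ are positive, $H\geq1$. Equality holds there if and only if each $w_g$ is the signal at the first port of gate $g$ when the sources are $z$.
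\end{theorem}
\begin{proof}
Process the gates in order. At gate $g$, the inputs $a_1,a_2$ are already affine functions of $(z,w)$. Define $a_3$ by the linear equation $o_+=1+w_g$ for an averaging gate, or $e_+=1+w_g$ for a negating gate. All four quantities (\ref{forms}) are then affine in $(z,w)$, and they equal $1$ at the origin. Their coefficients have $O(Nl)$ bits.

Put $W=(M+1)^2$ and $\mu_g=N+1-g$. Let $H$ be the product, over all gates $g$, of the left side of (\ref{ineq}) raised to the power $W\mu_g$. All exponents are integers. Lemma \ref{heron} and induction on $g$ give $H\geq1$ and the equality condition.

Consider a port of gate $g$. Gate $g$ gives its factor an exponent of at most $-M^2\mu_g$. At most one later input uses the port, and this adds at most $W(\mu_g-1)$. The total exponent is at most
$$
W(\mu_g-1)-M^2\mu_g=(2M+1)\mu_g-(M+1)^2<0,
$$
because $\mu_g\leq M/2$. The quantities (\ref{forms}) that are not ports occur only in denominators. So only the factors $1+z_i$ keep positive exponents. Write each negative power as a repeated factor with exponent $-1$. The size bounds hold because the numerator and the denominator of gate $g$ each have degree $2W\mu_g$.\qed
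\end{proof}

\subsection{Simulation of circuits}

We need two blocks. Each has $O(l)$ gates, uses each of its inputs once, and ends in a first port.

For the first block, apply $u\mapsto\mathsf A_+(u,0)$ to $u$ a total of $l+1$ times. Then average the result with $\mathsf N(v)$. By (\ref{jets}), this gives
\begin{equation}\label{diff}
\mathsf D(u,v)=\kappa(u-v)+O_2,\qquad\kappa=\frac1{4M}.
\end{equation}

For the second block, feed the two ports $\mathsf A_+(u,0)$ and $\mathsf A_-(u,0)$ of one averaging gate into $\mathsf D$. Let $Q$ be the quadratic part of $\mathsf D$. The two possible orders of the ports give
$$
\pm\frac{\kappa}{4r}u^2+Q(u/2,u/2)+O_3,\qquad r=\frac1{M+1}.
$$
At least one of them has a nonzero coefficient of $u^2$. Choose it, and append a negating gate if that coefficient is negative. We obtain
\begin{equation}\label{square}
\mathsf S(u)=qu^2+O_3,\qquad q>0.
\end{equation}
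The wiring and the rational number $q$ are found in time $\poly(l)$ by composing Taylor polynomials of degree two.

\begin{theorem}\label{simulate}
Let a circuit without tests have $s$ nodes and compute $f_1,\dots,f_R$ from $\xi_1,\dots,\xi_k$. In time $\poly(s,l)$ one can build a network with $O(s^3l)$ gates and sources $\omega,z_1,\dots,z_k$, in which $\omega$ is used once, with the following property. There are first ports whose signals satisfy, for $z=\omega\xi$,
$$
\pi_i=\lambda_0\omega^e\bigl(f_i(\xi)+O(\omega)\bigr)\quad\mbox{as }\omega\downarrow0,\qquad i=1,\dots,R,
$$
uniformly for $\xi\in[-1,1]^k$. Here $\lambda_0>0$ and the integer $e\geq1$ depend only on the network.
\end{theorem}
\begin{proof}
A \emph{scale} is a function $\lambda=\lambda_0\omega^e$ with $\lambda_0>0$ and an integer $e\geq1$. A signal \emph{represents} $f$ at scale $\lambda$ if it equals $\lambda(f(\xi)+O(\omega))$ uniformly in $\xi$. The zero signal represents $0$ at every scale.

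We maintain a list of unused signals that represent polynomials at one common scale. Initially, the sources represent $1,\xi_1,\dots,\xi_k$ at scale $\omega$. Signals may be discarded at any time. Since $\lambda=O(\omega)$, Eqs. (\ref{jets})--(\ref{square}) allow three moves.
\begin{itemize}
\item[(C)] Average every signal with zero and keep both ports. Each polynomial is now represented twice, at scale $\lambda/2$.
\item[(D)] Apply $\mathsf D$ to disjoint ordered pairs of signals, where the zero signal may be used freely. The differences are represented at scale $\kappa\lambda$.
\item[(S)] Apply $\mathsf S$ to every signal. The squares are represented at scale $q\lambda^2$.
\end{itemize}

We add the nodes of the circuit to the list one at a time, keeping all earlier entries. Each round starts by repeating (C) until every entry has at least $4(s+2)$ copies. This takes $O(s^2)$ gates.

If the new node is a sum or a difference, write every entry of the new list as $F\pm G$, with $G=0$ for the old entries. Two moves (D) produce them all, since
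$$
F+G=(F-0)-(0-G),\qquad F-G=(F-0)-(G-0).
$$
If the new node is a product, write every entry of the new list as $FG$, with $G=1$ for the old entries. Produce $F+G$ and $F-G$ as above, and apply (S) and then (D). The result represents $4FG$, that is, it represents $FG$ at four times the scale.

There are at most $s$ rounds, each with $O(s^2l)$ gates. A final move (D) with pairs $(f_i,0)$ ensures that the outputs are first ports.\qed
\end{proof}

\section{Computational complexity of GLMP}\label{S4}

\subsection{Lower bound}

\begin{theorem}\label{hard}
Satisfiability of circuits with $k$ inputs reduces to {\rm GLMP}$[k]$, in time polynomial in the size of the circuit and uniformly in $k\geq0$. In the resulting instances, all negative exponents equal $-1$, the positive exponents are polynomially bounded integers, and every factor lies in $[1/2,3/2]$ on $\X$.
\end{theorem}
\begin{proof}
Apply Theorem \ref{normal}, and let $s$ be the size of the resulting circuit. Apply Theorem \ref{simulate} with a value of $l$ to be fixed below, and call the network the \emph{core}.

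\emph{Step 1: the required size of $\omega$.} Let $E$ be the set of $\omega\in(0,1)$ for which some $z\in[-\omega,\omega]^k$ makes all $\pi_i$ nonnegative. By the two theorems, $E$ contains all small $\omega$ if the given circuit is satisfiable, and no small $\omega$ otherwise. Eq. (\ref{side}) is a quadratic equation together with a sign condition. Hence $E$ has an existential definition with $O(s^3l)$ variables and length $\poly(s,l)$. Lemma \ref{small} provides an integer $s_1=O(s^3l)$, which we take to be at least $s$, such that for $0<\omega\leq2^{-2^{s_1}}$,
\begin{equation}\label{equiv}
\omega\in E\quad\Longleftrightarrow\quad\mbox{the given circuit is satisfiable}.
\end{equation}

\emph{Step 2: producing $\omega$.} Connect a new source $z_0$ to a chain of $s_1$ blocks $\mathsf S$, and use the last port of the chain as the source $\omega$ of the core. The whole network has $N=O(s^3l^2)$ gates. We can therefore fix $l=O(\log s)$ so that $N\leq2^{l-1}=M/2$. Then $M=\poly(s)$.

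By (\ref{square}), we have $0<\mathsf S(u)\leq2qu^2$ for small $u>0$. This statement has an existential definition with $O(l)$ variables and length $\poly(l)$. By Lemma \ref{small}, it holds for $0<u\leq\delta_1$, where $\delta_1=2^{-\poly(s)}$.

Let $H$ be given by Theorem \ref{product}, and put $\bar q=\max\{1,2q\}$. Choose $\delta=2^{-\poly(s)}$ such that $\delta\leq\delta_1$, $\bar q\delta\leq1/2$, and $|\ell_j|\leq1/2$ on the cube $[-\delta,\delta]^{k+1+N}$ for all $j$. Fix $z_0=\delta$. The signals $u_0=\delta,u_1,\dots$ along the chain are positive and decreasing, and $\bar qu_{i+1}\leq(\bar qu_i)^2$. So the last signal $\omega^*$ satisfies
\begin{equation}\label{omega}
0<\omega^*\leq2^{-2^{s_1}}.
\end{equation}

\emph{Step 3: the instance.} Let $g_0$ be the last gate of the chain, and let $g_1,\dots,g_R$ be the gates that carry $\pi_1,\dots,\pi_R$. The variables are $x=(z_1,\dots,z_k,w)$. Define
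$$
\X=\{x:\ |w_g|\leq\delta\ (1\leq g\leq N),\ \ |z_i|\leq w_{g_0}\ (1\leq i\leq k),\ \ w_{g_i}\geq0\ (1\leq i\leq R)\},
$$
$$
\theta=(1+\delta)^{-\beta_0},\qquad h(x)=\theta\,H(\delta,z_1,\dots,z_k,w).
$$
The polytope $\X$ has an interior point, given by $z_i=0$ and $w_g=\delta/2$ for all $i\geq1$ and all $g$. The constant $\theta$ cancels the factor $(1+z_0)^{\beta_0}$. Thus $h$ has the required form, with at most $k$ positive exponents, and all data have polynomial length.

By Theorem \ref{product}, $h\geq\theta$ on $\X$, with equality exactly when $w$ lists the signals of the network. For such $w$ we have $w_{g_0}=\omega^*$. If also $|z_i|\leq\omega^*$, then the bounds $|w_g|\leq\delta$ hold automatically by Lemma \ref{taylor}. Hence $\min_{\X}h\leq\theta$ if and only if $\omega^*\in E$. Eqs. (\ref{equiv}) and (\ref{omega}) complete the proof.\qed
\end{proof}

\begin{remark}
In these instances, $0\leq\nu^*-\ln\theta\leq2^{\poly(s)-2^{s_1}}$. To see this, take the signals for $z_1=\dots=z_k=0$ and reset $w_{g_1},\dots,w_{g_R}$ to zero. The new point is feasible, each coordinate has moved by at most $\omega^*$, and $\ln H$ is $2^{\poly(s)}$-Lipschitz on the cube. So deciding them from an approximate optimal value requires a doubly exponentially small tolerance. Theorem \ref{hard} does not conflict with efficient approximation for fixed $\bar p$.
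\end{remark}

\subsection{Upper bound}

We start with the convex case, where no guesses are available. We use Tardos's theorem \cite{Tar}: a linear program with a rational constraint matrix can be solved with a number of arithmetic operations and comparisons that is polynomial in the length of that matrix, whatever the costs and right-hand sides. These may be real, since the algorithm only rounds numbers of exponentially bounded magnitude, which can be done by bisection.

We also use the usual estimate for Newton's method. If the Hessian is bounded below by $2^{-\poly(L)}\,\mathrm{Id}$ and is $2^{\poly(L)}$-Lipschitz on a ball of radius $2^{-\poly(L)}$ about a minimizer, then from a suitable distance $2^{-\poly(L)}$ the error after $i$ steps is at most $2^{-2^i}$.

\begin{lemma}\label{convex}
If $\bar p=0$, a point $x\in\X$ with $\nu(x)\leq\nu^*+2^{-2^s}$ can be found with $\poly(L,s)$ arithmetic operations and comparisons.
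\end{lemma}
\begin{proof}
Let $Y=y(\X)\subset\R^p$ and $F(y)=\sum_j\alpha_j\ln y_j$. Let $y^*$ be the unique minimizer of $F$ on $Y$, and put $\rho(y)=\sqrt{2(F(y)-F(y^*))}$. It suffices to find a good point of $Y$, since a linear program then recovers $x$.

The ellipsoid method \cite{GLS} solves the problem to any accuracy $2^{-\poly(L)}$. After multiplying each factor by a rational constant, we may therefore assume that $\mathrm{Id}\preceq\nabla^2F\preceq4\,\mathrm{Id}$ on a ball $\mathcal B$ of known radius $2^{-\poly(L)}$ about $y^*$.

For $y\in Y$, let $\sigma_i(y)$ be the largest slack of constraint $i$ over all $x\in\X$ with $y(x)=y$. For a set $I$ of constraints, put
$$
Y_I=\{y(x):x\in\X,\ A_Ix=b_I\},\qquad E_I=\{y(x):A_Ix=b_I\}.
$$
By Hoffman's error bound \cite{Hof} and Cramer's rule, there is $K=2^{\poly(L)}$ with two properties. First, each $\sigma_i$ is $K$-Lipschitz on $Y$. Second, if $x\in\X$ has slack at most $\tau<1/K$ in every constraint of $I$, then $Y_I$ has a point within $K\tau$ of $y(x)$.

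Start from $y\in Y$ with $\rho(y)\leq2^{-\poly(L)}$. Take this bound so small that $2K\rho(y)<1/K$, that the estimates below take place in $\mathcal B$, and that the Newton estimate applies. Then $\|y-y^*\|\leq\rho(y)$. We replace $y$ only by points of $Y$ with smaller $F$. Two values of $F$ are compared exactly by clearing the denominators of the exponents and using repeated squaring. Fix $\zeta=2^{-2^{s'}}$ with $s'=\poly(L,s)$ sufficiently large. We use two kinds of step.

\emph{Descent step.} For $\varrho>0$ define
$$
\chi(\varrho)=2p\varrho^2+\min\{\nabla F(y)^{\top}(y'-y):y'\in Y,\ \|y'-y\|_\infty\leq\varrho\}.
$$
This function is strictly convex and is evaluated by one linear program. If the box of radius $\varrho$ about $y$ lies in $\mathcal B$, the solution $y'$ satisfies $F(y')\leq F(y)+\chi(\varrho)$. Minimize $\chi$ over the powers of two between $\zeta$ and a fixed radius $2^{-\poly(L)}$ that keeps the box in $\mathcal B$. This is done by bisection on the exponent. Move to the corresponding $y'$ if it is better.

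Let $g=F(y)-F(y^*)>0$. Choose $\lambda\in[1/(16p),1/(8p)]$ such that $\varrho=\lambda\|y^*-y\|_\infty$ is a power of two. The point $y+\lambda(y^*-y)$ shows that
$$
\chi(\varrho)\leq4p\lambda^2g-\lambda g\leq-g/(32p).
$$
So the step multiplies $g$ by at most $1-1/(32p)$, unless $\varrho<\zeta$. In the latter case the required accuracy has already been reached.

\emph{Face step.} Sort the $m$ constraints by $\sigma_i(y)$. For each of the $m+1$ initial segments $I$, run $s'$ Newton steps for $F$ on $E_I$, starting from the orthogonal projection of $y$. Then find a nearest point of $Y_I$ in the maximum norm. Discard attempts that are undefined, and keep the best point.

One of the segments is $I=\{i:\sigma_i(y)\leq K\rho(y)\}$. It contains $I^*=\{i:\sigma_i(y^*)=0\}$. Put $\tau=\max_{i\in I}\sigma_i(y^*)$, with $\tau=0$ if $I$ is empty. Then $\tau\leq2K\rho(y)$, and $Y_I$ has a point within $K\tau$ of $y^*$.

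By averaging, some optimal $x$ has active set exactly $I^*$. Hence $\nabla F(y^*)^{\top}(v-y^*)=0$ for all $v\in E_{I^*}\supseteq E_I$, and
$$
\tfrac12\|v-y^*\|^2\leq F(v)-F(y^*)\leq2\|v-y^*\|^2\qquad(v\in E_I\cap\mathcal B).
$$
So the minimizer of $F$ on $E_I$ is within $2K\tau$ of $y^*$, and Newton's method finds it to within $\zeta$. The resulting point $\hat y\in Y_I$ satisfies
$$
\rho(\hat y)\leq2\|\hat y-y^*\|\leq2(1+\sqrt p)(3K\tau+\zeta).
$$

If $\tau\leq\zeta$, the required accuracy has been reached. Otherwise, $\poly(L)$ descent steps either reach that accuracy or make $2K\rho(y)<\tau$. In the second case, the set $\{i:\sigma_i(y^*)>2K\rho(y)\}$ has gained an element. This set never shrinks. Therefore $m+1$ rounds suffice, each consisting of one face step and $\poly(L)$ descent steps.\qed
\end{proof}

\begin{theorem}\label{member}
{\rm GLMP}$[k]$ belongs to $\ER[k]$, with a polynomial time bound that is uniform in $k\geq0$.
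\end{theorem}
\begin{proof}
Let $D$ be the least common denominator of the exponents. Put
$$
U(x)=\prod_{j\in J^+}y_j(x)^{D\alpha_j},\qquad V(x)=\theta^D\prod_{j\in J^-}y_j(x)^{-D\alpha_j}.
$$
Repeated squaring evaluates both polynomials with $\poly(L)$ operations. On $\X$, the inequality $h\leq\theta$ is equivalent to $U\leq V$. The verifier will accept only after finding a point that satisfies
\begin{equation}\label{check}
Ax\leq b+\eta\mathbf 1,\qquad U(x)\leq V(x)+\eta.
\end{equation}
For a no-instance, compactness shows that (\ref{check}) has no solution for small $\eta>0$. By Lemma \ref{small}, it has none for an explicit $\eta=2^{-2^{\poly(L)}}$. Fix this $\eta$. The verifier then never accepts a no-instance.

Consider a yes-instance. Within distance $1$ of $\X$, the polynomials $U,V$ and their gradients are bounded by $2^{2^{\poly(L)}}$. Hence, for some $s=\poly(L)$, condition (\ref{check}) holds at every point within $2^{-2^s}$ of a global minimizer. It also holds at every $x\in\X$ with $\nu(x)\leq\nu^*+2^{-2^s}$. For $k=0$, Lemma \ref{convex} finishes the proof.

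Let $k\geq1$, and take $t,x^*,I$ from Lemma \ref{face}. Parametrize $\{x:A_Ix=b_I\}$ with a rational basis matrix $B$ of $\ker A_I$ of polynomial length. The restriction of $\phi(\cdot,t)$ to this space is stationary at $x^*$ and has Hessian
$$
\sum_{j\in J^-}\frac{|\alpha_j|}{y_j(x)^2}\,(B^{\top}c_j)(B^{\top}c_j)^{\top}.
$$
By (\ref{inj}), the rational vectors $B^{\top}c_j$ span the parameter space. So the Hessian satisfies the hypotheses of the Newton estimate.

The verifier guesses $t$, the set $I$, and a rational point of polynomial length that satisfies $A_Ix=b_I$ and lies within $2^{-\poly(L)}$ of $x^*$. The last two items consist of polynomially many bits. After scaling $t$ into $(0,1)^{\bar p}$, they fit into the integer part of the first real guess. The verifier takes $s$ Newton steps, which use only rational operations, and obtains a point satisfying (\ref{check}). If $\ker A_I=\{0\}$, the guessed point is $x^*$ itself. Guesses that lead to an undefined operation are rejected.\qed
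\end{proof}

\subsection{The classification}

Theorems \ref{hard} and \ref{member} together give the main result.

\begin{theorem}\label{main}
For every $k\geq0$, {\rm GLMP}$[k]$ is $\ER[k]$-complete. In particular, {\rm GLMP}$[0]$ is $\mathrm{P}^{\mathrm{PosSLP}}$-complete. With no bound on $\bar p$, the problem is $\ER$-complete. These statements remain true when all negative exponents equal $-1$, the positive exponents are integers written in unary, and all factors lie in $[1/2,3/2]$ on $\X$.
\end{theorem}

The reduction uses many negative exponents. The next theorem explains why.

\begin{theorem}\label{np}
Fix $d\geq0$. For instances with at most $d$ negative exponents, and with all exponents integers written in unary, deciding whether $\min_{\X}h\leq\theta$ is {\rm NP}-complete.
\end{theorem}
\begin{proof}
Hardness is Matsui's theorem \cite{Mat}. By (\ref{inj}), some global minimizer lies in a face of dimension at most $d$. Guess this face and parametrize its affine hull. The condition $U\leq V$ becomes a polynomial inequality in at most $d$ variables, with polynomially bounded degree and coefficient length. Its solvability on the face is decidable in polynomial time, since the number of variables is fixed \cite{Ren}.\qed
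\end{proof}

\section{Examples and further consequences}\label{S5}

\subsection{An instance with a constant outer function}

Connect each of $z_1,\dots,z_k$ to its own negating gate, with $M\geq2k$. Minimize the product $H$ of Theorem \ref{product} over a cube $[-\delta,\delta]^{2k}$ on which all factors are positive. This instance has $\bar p=k$. Every $z\in[-\delta,\delta]^k$ extends to a feasible point with $H=1$. Hence $\nu^*=0$, and $\psi$ vanishes on the whole box $\mathcal T=[1/(1+\delta),1/(1-\delta)]^k$.

\begin{proposition}
On this fixed instance, {\rm OSSBBA} needs $\Omega(\epsilon^{-k/2})$ iterations as its tolerance $\epsilon$ tends to zero, whatever rule is used to bisect the simplices.
\end{proposition}
\begin{proof}
The function $G(t)=\psi(t)+\sum_{j\in J^+}\alpha_j\ln t_j$ is a minimum of affine functions, so it is concave. On $\mathcal T$ it is strongly concave. The bound of \cite{Zhang} on a simplex $\mathcal S$ is the minimum of $\hat G(t)-\sum_{j\in J^+}\alpha_j\ln t_j$, where $\hat G$ is the affine interpolant of $G$ at the vertices. At termination, this bound is at least $-\epsilon$ on every simplex of the partition. Thus $G-\epsilon\leq\hat G\leq G$ on $\mathcal S\cap\mathcal T$. Comparing two points of this set with their midpoint shows that its diameter is $O(\sqrt\epsilon)$. Covering $\mathcal T$ takes $\Omega(\epsilon^{-k/2})$ such sets.\qed
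\end{proof}

\subsection{Solution sets and integer variables}

If positive exponents need not be saved, squaring can be encoded exactly. For $u,v\geq0$, define
$$
\Gamma(u,v)=\frac{(v+4u+3)^4\,(v+6u+8)^4}{(v+3u+2)(v+7u+12)\,(v+5u+4)^3\,(v+5u+6)^3}.
$$

\begin{lemma}\label{parabola}
One has $\Gamma(u,v)\geq1$, with equality if and only if $v=u^2$.
\end{lemma}
\begin{proof}
Put $P=(v+5u+4)(v+5u+6)$ and $\Delta=v-u^2$. Expansion gives
$$
(v+4u+3)(v+6u+8)=P+\Delta,\qquad(v+3u+2)(v+7u+12)=P+4\Delta.
$$
Apply the arithmetic--geometric mean inequality to $P,P,P,P+4\Delta$.\qed
\end{proof}

\begin{theorem}
Let $Z=\{\xi\in[0,1]^d:f_1(\xi)\geq0,\dots,f_R(\xi)\geq0\}$ be nonempty, where the $f_i$ are rational polynomials. There is a {\rm GLMP} whose set of global minimizers is, up to a rational affine isomorphism, the graph over $Z$ of a polynomial map with rational coefficients.
\end{theorem}
\begin{proof}
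Build the monomials of the $f_i$ by successive products, using at least one product. For each product $uu'$, introduce variables $v_1,v_2,v_3\in[0,4]$ and multiply the objective by
$$
\Gamma(u,v_1)\,\Gamma(u',v_2)\,\Gamma(u+u',v_3).
$$
Represent $uu'$ by the linear form $(v_3-v_1-v_2)/2$, and constrain this form to $[0,1]$. Each condition $f_i\geq0$ becomes linear, so the feasible set is a polytope. By Lemma \ref{parabola}, the objective is at least $1$, with equality exactly when all products are correct. Since $Z$ is nonempty, these points are the global minimizers. Passing to the affine hull makes the polytope full-dimensional.\qed
\end{proof}

In particular, every real number field is generated by the coordinates of the unique optimal solution of some GLMP: take $Z$ to be a primitive element of the field in $[0,1]$.

\begin{theorem}
{\rm GLMP} with integer variables is {\rm NP}-hard for two variables, a rectangular feasible region, and the fixed exponent vector $(4,4,-1,-1,-3,-3)$.
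\end{theorem}
\begin{proof}
Given positive integers $a_1,a_2,a_3$, it is NP-complete to decide whether $a_1x_1^2+a_2x_2=a_3$ has a solution in nonnegative integers \cite{MA}. This problem is also the source of hardness for quartic integer programming in \cite{DHKW}. Minimize $\Gamma(x_1,(a_3-a_2x_2)/a_1)$ over the integer points of $[0,a_3]\times[0,a_3/a_2]$. By Lemma \ref{parabola}, the minimum is $1$ exactly when the equation is solvable.\qed
\end{proof}

\section{Conclusions}\label{S6}

Solving a GLMP with $k$ positive exponents exactly is equivalent to searching over $k$ real numbers with a polynomial-time real-arithmetic verifier. The positive exponents supply the unknowns, and the negative exponents carry out the computation. The general problem is $\ER$-complete, the convex case is $\mathrm{P}^{\mathrm{PosSLP}}$-complete, and with unary integer exponents a bounded number of negative ones keeps the problem in NP. We do not know whether the classes $\ER[k]$, $k\geq1$, are distinct. By Theorem \ref{main}, this is the same as asking whether the number of positive exponents in a GLMP can be lowered by a polynomial-time reformulation.

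\end{document}
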